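# The Number of States Needed for Common Knowledge of Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states an epistemic model of a finite game must have for rationality to be common knowledge in at least one of them. Consider two-player games with at most $m$ strategies per player and payoffs in $[0,1]$, played by players who choose $\epsilon$-best responses. For every fixed $\epsilon\in(0,1)$ the worst-case answer is
$$\Theta\left(\frac{\log\log m}{\log^{(\lfloor 1/\epsilon\rfloor+2)}m}\right),$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm. If instead the payoffs take a fixed number $q\ge2$ of values and the players avoid strategies strictly dominated by a pure strategy, the answer is $\Theta(\log\log m/\log^{(q+1)}m)$. For any fixed larger number of players we obtain upper and lower bounds of this form that differ in the number of logarithms.

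## 1 Introduction

An epistemic model of a strategic game consists of states, each of which specifies what the players choose and what they consider possible. The basic results about such models, which go back to Aumann [1987], Brandenburger and Dekel [1987] and Tan and Werlang [1988], identify the choices that are compatible with common knowledge of rationality.

Apt [2007] identified these choices for all monotonic notions of rationality; see also Apt and Zvesper [2010]. He assumes at the outset that the state space is at least as large as each strategy set. Some such assumption is needed if all surviving strategies are to appear in the model. It does not tell us how many states are needed for common knowledge of rationality to be possible *at all*. For the usual notions of rationality, one state suffices precisely when the game has a pure Nash equilibrium. So the least number of states measures how much uncertainty a game forces on rational players.

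In this paper we determine the worst-case order of this number. For two-player games with at most $m$ strategies per player the picture is as follows.

* If the players choose exact best responses, or if they avoid strictly dominated strategies and the payoffs are unrestricted, then $m$ states can be necessary. This is easy.

* If the payoffs lie in $[0,1]$ and the players choose $\epsilon$-best responses, for a fixed $\epsilon\in(0,1)$, then the number is $\Theta(\log\log m/\log^{(\lfloor1/\epsilon\rfloor+2)}m)$. Its order of growth thus changes at each of the points $\epsilon=\frac12,\frac13,\frac14,\dots$, and nowhere else.

* If each payoff function takes at most $q$ values, for a fixed $q\ge2$, and the players avoid strategies strictly dominated by a pure strategy, then the number is $\Theta(\log\log m/\log^{(q+1)}m)$.

Throughout, a strategy is compared with all strategies of the initial game, and no common prior is assumed. The upper bounds in the last two items hold for partition models in which each player knows his own strategy. The lower bounds hold even for true common belief. For a fixed number $n>2$ of players the lower bounds remain valid, and the upper bounds hold with more logarithms in the denominator. We do not determine the exact number of logarithms for $n>2$.

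The closest earlier results concern approximate equilibria with small supports. The sampling method of Althöfer [1994] and Lipton, Markakis and Mehta [2003] gives well-supported $\epsilon$-equilibria with supports of size $O(\epsilon^{-2}\log m)$; see Kontogiannis and Spirakis [2010]. These yield models with $O(\log m)$ states, the best earlier bound known to us. Our bound cannot be reached in this way, since Anbalagan et al. [2013] show that for $\epsilon<2/3$ such equilibria can require supports of order $(\log m)^{1/3}$. In the other direction, Anbalagan et al. [2015] use additive number theory to construct directed graphs with no short cycles in which every small set is dominated. Their games show that no constant number of states suffices, though no rate is stated.

Two of our tools have relatives in distributed computing. The middle steps of the proof of Lemma 1 follow the idea behind the $O(\log\log m)$ bound of Függer, Nowak and Winkler [2020] on the radius of nonsplit graphs. The strategies used in Theorem 2 resemble the bounded time-stamps of Israeli and Li [1993].

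## 2 Preliminaries

Logarithms written $\log$ are to base 2. For an integer $r\ge1$ and large $m$ we put
$$f_r(m):=\frac{\log\log m}{\log^{(r+2)}m}.$$
For a finite non-empty set $A$, we write $\Delta A$ for the set of probability distributions on $A$ and $\operatorname{supp}x$ for the support of $x\in\Delta A$.

### 2.1 Directed graphs

Graphs are finite, non-empty and directed, and may have loops. Closed walks have at least one edge. We need two lemmas that produce short closed walks.

The first one uses the Minimax Theorem and Hoeffding's inequality. The latter says that the frequency of an event in $N$ independent trials exceeds its probability by $\tau$ or more with probability at most $e^{-2N\tau^2}$.

**Lemma 1.** *For every $\delta\in(0,1)$ there are positive integers $R$, $M_0$ and $K$ with the following property. Consider a graph with at most $m$ vertices, where $m\ge4$, a vertex $v_0$ and an integer $M\ge M_0$. Let $U_j$ be the set of vertices reachable from $v_0$ in at most $j$ steps. Suppose that for every $x\in\Delta U_R$ with $|\operatorname{supp}x|\le M$ some vertex $t$ satisfies*
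$$x(\{y\mid y\to t\})\ge\delta.$$
*Then the graph has a closed walk of length at most $K(1+\log\log m/\log M)$.*

**Proof.** Let $a:=\lfloor1/\delta\rfloor+1$ and $R:=2a$. Choose $M_0\ge a$ so that $\lfloor(\ln M)/\delta\rfloor+1\le\sqrt M/2$ for all $M\ge M_0$. We proceed in four steps.

(i) *Staying inside one set.* We claim that for some $j\in\{0,2,\dots,R-2\}$ every vertex of $U_{j+2}$ has an out-neighbour in $U_{j+1}$.

Otherwise choose for each such $j$ a vertex $y_j\in U_{j+2}$ with no out-neighbour in $U_{j+1}$. If $j'<j$, then $y_{j'}\in U_j$, so all out-neighbours of $y_{j'}$ lie in $U_{j+1}$. Hence each vertex is an out-neighbour of $y_j$ for at most one index $j$. Giving each index the weight $1/a<\delta$ contradicts the assumption.

Fix $j$ as in the claim and put $W:=U_{j+1}$. For $y,z\in W$ write $y\Rightarrow_h z$ if the graph has a walk of length $2h$ from $y$ to $z$. When the assumption is applied to a distribution on $W$, the resulting vertex $t$ lies in $U_{j+2}$, so it has an out-neighbour in $W$. Thus
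$$\text{if }x\in\Delta W\text{ and }|\operatorname{supp}x|\le M,\text{ then }x(\{y\mid y\Rightarrow_1z\})\ge\delta\text{ for some }z\in W.\tag{1}$$

(ii) *Larger supports.* Let $X\subseteq W$ have at most $M$ elements. Apply (1) to the uniform distribution on $X$, remove the elements $y$ with $y\Rightarrow_1z$, and repeat. After $d$ rounds at most $Me^{-\delta d}$ elements remain. So $X$ is exhausted within $\sqrt M/2$ rounds.

A larger set $X$ can be split into at most $2|X|/M$ parts of size at most $M$. Hence for every $X\subseteq W$ there is a map $\pi:X\to W$ such that $y\Rightarrow_1\pi(y)$ for all $y\in X$ and
$$|\pi(X)|\le\max(M,|X|/\sqrt M).$$

Put $N:=\lfloor2\delta^{-2}\ln m\rfloor+1$ and $h:=\lceil2\log N/\log M\rceil+1$. A composition of $h-1$ such maps takes any given set of at most $N$ elements to a set of at most $M$ elements. Applying (1) to the image of a distribution under this composition, we get:
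$$\text{if }x\in\Delta W\text{ and }|\operatorname{supp}x|\le N,\text{ then }x(\{y\mid y\Rightarrow_hz\})\ge\delta\text{ for some }z\in W.\tag{2}$$

(iii) *Arbitrary supports.* Take any $x\in\Delta W$. Since $me^{-N\delta^2/2}<1$, Hoeffding's inequality gives a sample of size $N$ whose empirical distribution exceeds $x$ by less than $\delta/2$ on each of the sets $\{y\mid y\Rightarrow_hz\}$. By (2), some $z\in W$ therefore satisfies $x(\{y\mid y\Rightarrow_hz\})\ge\delta/2$.

(iv) *Closing the walk.* By (iii) and the Minimax Theorem there is $\xi\in\Delta W$ such that $\xi(\{z\mid y\Rightarrow_hz\})\ge\delta/2$ for all $y\in W$. Choose $k\ge2$, depending only on $\delta$, with $k(1-\delta/2)^{k-1}<1$. Draw $k$ independent samples from $\xi$. With positive probability each of them has a $\Rightarrow_h$-successor among the other samples. Following these successors gives a closed walk of length at most $2hk$.

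Since $\log N=O(\log\log m)$, with a constant depending only on $\delta$, this proves the lemma. $\Box$

The second lemma is a weighted relative of the fact that large out-degrees force a short cycle; see Chvátal and Szemerédi [1983].

**Lemma 2.** *Suppose that each vertex $v$ of a graph with $N$ vertices has a weight $w(v)\ge1$ and at least $w(v)^3$ out-neighbours. Then some cycle has total weight at most $3N$.*

**Proof.** Assign to the vertices independent random variables $Z_v$ with $\Pr[Z_v\ge z]=z^{-2}$ for $z\ge1$. Each has expectation 2. Call $v$ *bad* if $Z_{v'}<w(v)$ for all its out-neighbours $v'$. This has probability at most
$$(1-w(v)^{-2})^{w(v)^3}\le e^{-w(v)}\le1/w(v).$$
So for some outcome
$$\sum_vZ_v+\sum_{v\text{ bad}}w(v)\le3N.$$

Fix this outcome. Select one out-neighbour $v'$ of each vertex $v$, with $Z_{v'}\ge w(v)$ whenever $v$ is not bad. The selected edges contain a cycle. Distinct vertices of this cycle have distinct successors, so its weight is bounded by the displayed sum. $\Box$

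### 2.2 Strategic games

We consider finite games $H=(T_1,\dots,T_n,p_1,\dots,p_n)$ with $n\ge2$. Here $T_i$ is the non-empty set of strategies of player $i$ and $p_i$ is his payoff function. We call $H$ ***normalized*** if all payoffs lie in $[0,1]$, and ***$q$-valued*** if each $p_i$ takes at most $q$ values.

A ***restriction*** is a sequence $G=(S_1,\dots,S_n)$ with $S_i\subseteq T_i$. We use the customary notation $s_{-i}$ and $S_{-i}$. A ***belief*** of player $i$ held in $G$ is an element $\mu$ of $\Delta S_{-i}$, so for $n>2$ beliefs may be correlated. A strategy $s_i$ is an ***$\epsilon$-best response*** to $\mu$ if
$$p_i(s_i,\mu)\ge p_i(s_i',\mu)-\epsilon\quad\text{for all }s_i'\in T_i.$$

## 3 Set up

As in Apt [2007], the notion of rationality used by player $i$ is a property $\phi_i(s_i,G)$. We consider three such properties.

* $sd^{\,g}(s_i,G)$: no strategy in $T_i$ earns strictly more than $s_i$ against every element of $S_{-i}$.
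* $msd^{\,g}(s_i,G)$: no mixed strategy in $\Delta T_i$ does so.
* $br^{\,g}_\epsilon(s_i,G)$: the strategy $s_i$ is an $\epsilon$-best response to some belief held in $G$.

Each of them is ***monotonic***: it remains true when $G$ is enlarged. We write $\overline\phi$ for $(\phi_1,\dots,\phi_n)$, and simply $\phi$ when all players use $\phi$.

A ***model*** consists of a non-empty set $\Omega$ of states and, for each player $i$, a function $s_i(\cdot):\Omega\to T_i$ and a correspondence $P_i$. The sets $P_i(\omega)\subseteq\Omega$ are non-empty, and $\omega'\in P_i(\omega)$ implies $P_i(\omega')=P_i(\omega)$. In a ***knowledge model*** we also have $\omega\in P_i(\omega)$. We make no assumption about $|\Omega|$.

For $E\subseteq\Omega$, let $G_E$ be the restriction whose $i$th component is $\{s_i(\omega)\mid\omega\in E\}$. The event $\mathbf{RAT}(\overline\phi)$ consists of the states $\omega$ in which $\phi_i(s_i(\omega),G_{P_i(\omega)})$ holds for all $i$.

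An event $F$ is ***evident*** if $P_i(\omega)\subseteq F$ for all $\omega\in F$ and all $i$. An event $E$ is ***common belief*** in $\omega$ if $\omega$ belongs to an evident $F$ such that $P_i(\omega')\subseteq E$ for all $\omega'\in F$ and all $i$. In a knowledge model, $E$ is ***common knowledge*** in $\omega$ if $\omega\in F\subseteq E$ for an evident $F$.

**Definition 1.** We denote by $st(H,\overline\phi)$ the least number of states of a knowledge model for $H$ in which $\mathbf{RAT}(\overline\phi)$ is common knowledge in some state. $\Box$

To make our results insensitive to the details of this definition, we prove the lower bounds for a wider class of models and the upper bounds for a narrower one.

* A ***weak $\overline\phi$-model*** is a model in some state of which $\mathbf{RAT}(\overline\phi)$ is true and is common belief.
* A ***strong $\overline\phi$-model*** is a knowledge model in which $\mathbf{RAT}(\overline\phi)=\Omega$ and each $s_i(\cdot)$ is constant on every set $P_i(\omega)$.

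Every strong model qualifies in Definition 1, and every model that qualifies there is weak.

Call a restriction $G=(S_1,\dots,S_n)$ ***self-supporting*** if all $S_i$ are non-empty and $\phi_i(s_i,G)$ holds for all $i$ and $s_i\in S_i$. These restrictions are post-fixpoints of Apt's elimination operator, and correspond to the sets with the best response property of Pearce [1984]. The next lemma is extracted from the proof of Theorem 1 in Apt [2007].

**Lemma 3.** *Let each $\phi_i$ be monotonic. If $\mathbf{RAT}(\overline\phi)$ is true and is common belief in $\omega$, then there is a self-supporting restriction $(S_1,\dots,S_n)$ with $s_i(\omega)\in S_i$ and $|S_i|\le|\Omega|$ for all $i$.*

**Proof.** Let $F$ be an evident event witnessing the common belief, and put $E:=F\cap\mathbf{RAT}(\overline\phi)$. Then $\omega\in E$, and $P_i(\omega')\subseteq E$ for all $\omega'\in E$. By monotonicity $G_E$ is self-supporting. $\Box$

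The following observation delimits the cases in which small models can be expected.

**Note 1.** *For each $m\ge2$ there are two-player games with $m$ strategies per player of the following kinds:*

1. *a normalized 2-valued game in which every weak $br^{\,g}_0$-model and every weak $msd^{\,g}$-model has at least $m$ states;*
2. *a game in which every weak $sd^{\,g}$-model has at least $m$ states.*

**Proof.** Let both players choose residues modulo $m$.

For the first game let $p_1(s,t)=1$ if $s=t$ and $p_2(s,t)=1$ if $t=s+1$, all other payoffs being 0. A strategy that earns only 0 on a restriction is beaten there by the uniform mixture.

For the second game let $p_1(s,t)=-((s-t)\bmod m)$ and $p_2(s,t)=-((t-s-1)\bmod m)$. Then $s$ is dominated on $S_2$ by $s-1$ unless $s\in S_2$, and $t$ is dominated on $S_1$ by $t-1$ unless $t-1\in S_1$.

In both cases a self-supporting restriction satisfies $S_1\subseteq S_2\subseteq S_1+1$, so it contains all strategies. Now apply Lemma 3. $\Box$

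Accordingly, we either allow a positive tolerance $\epsilon$, or use $sd^{\,g}$ and bound the number of payoff values.

## 4 Two bounds

We begin with the upper bound, first in a setting with a single set of strategies. Let $V$ be finite and non-empty, let $u:V\times V\to[0,1]$, and fix $\eta\in(0,1)$. For $\mu\in\Delta V$ put
$$\operatorname{val}(\mu):=\max_{t\in V}u(t,\mu).$$
We say that $t$ ***answers*** $\mu$ if $u(t,\mu)\ge\operatorname{val}(\mu)-\eta$.

The idea is to look at the beliefs of least value that can be built cheaply from a given strategy. If mixing many such beliefs does not lower the value much, then one strategy answers a fixed fraction of them, and Lemma 1 applies. The value cannot be lowered substantially very often, so this situation must arise at one of a few scales of cost.

**Lemma 4.** *Let $r:=\lfloor1/\eta\rfloor$ and $|V|\le m$, where $m$ is sufficiently large in terms of $\eta$. There are a non-empty set $S\subseteq V$ and distributions $\mu_s\in\Delta S$, for $s\in S$, such that each $s$ answers $\mu_s$ and*
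$$\sum_{s\in S}|\operatorname{supp}\mu_s|=O(f_r(m)).$$
*The implied constant depends only on $\eta$.*

**Proof.** (i) *Derivations.* A *derivation from $s$* is a non-empty sequence $(t_1,\mu_1),\dots,(t_k,\mu_k)$ in which each $t_j$ answers $\mu_j$ and
$$\operatorname{supp}\mu_j\subseteq\{s,t_1,\dots,t_{j-1}\}.$$
Its *cost* is $\sum_j|\operatorname{supp}\mu_j|$. If the cost is at most $c$, we write $s\vdash_ct_k$ and call $\mu_k$ *$c$-accessible from $s$*.

By concatenation, $s\vdash_ct$ and $t\vdash_{c'}t'$ imply $s\vdash_{c+c'}t'$. Now let $\mu$ be $c$-accessible from $s$. By changing the last pair of a derivation we see that $s\vdash_ct$ for every $t$ that answers $\mu$. In the same way, every distribution on $\operatorname{supp}\mu$ is $c$-accessible from $s$.

The point mass on $s$ is 1-accessible from $s$. So for real $c\ge1$ the distributions that are $c$-accessible from $s$ form a non-empty finite union of closed simplices, and we can define
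$$g(s,c):=\min\{\operatorname{val}(\mu)\mid\mu\text{ is }c\text{-accessible from }s\},\qquad\gamma(c):=\max_{s\in V}g(s,c).$$

It suffices to find $s$ with $s\vdash_Cs$ for some $C=O(f_r(m))$. Indeed, in such a derivation $t_k=s$. So $S:=\{t_1,\dots,t_k\}$ contains the supports of all $\mu_j$, and we assign to each element of $S$ one of the distributions paired with it.

(ii) *Choice of a scale.* Since $(r+1)\eta>1$, the number
$$\delta:=1-\frac1{(r+1)\eta}$$
lies in $(0,1)$. Take $R$ and $M_0$ from Lemma 1 for this $\delta$. Define
$$c_0:=1,\qquad c_j:=\big(\log^{(r+2-j)}m\big)^{1/2}\quad\text{for }j\in[1..r+1].$$
The function $\gamma$ takes values in $[0,1]$. Hence for some $j\in[0..r]$
$$\gamma(c_j)-\gamma(c_{j+1})\le\frac1{r+1}.\tag{3}$$

Write $c:=c_j$ and $c':=c_{j+1}$, and put $M:=\lfloor c'/((R+1)c)\rfloor$. For large $m$ we have $M\ge\sqrt{c'}\ge M_0$. Choose $v_0$ with $g(v_0,c')=\gamma(c')$, and consider the graph on $V$ in which $y\to t$ iff $y\vdash_ct$.

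(iii) *The assumption of Lemma 1 holds.* Let $x\in\Delta U_R$ with $|\operatorname{supp}x|\le M$. For each $y\in\operatorname{supp}x$ choose a distribution $\nu_y$ that is $c$-accessible from $y$ and has $\operatorname{val}(\nu_y)\le\gamma(c)$. Put
$$\nu:=\sum_yx(y)\nu_y,$$
and let $t$ maximize $u(t,\nu)$.

We check that $\nu$ is $c'$-accessible from $v_0$. For each $y\in\operatorname{supp}x$ in turn, write down a derivation of $y$ from $v_0$ of cost at most $Rc$ (nothing if $y=v_0$). Follow it by a derivation from $y$ of cost at most $c$ ending in $\nu_y$, with its last pair omitted. At the very end append $(t,\nu)$. The cost of this pair is at most that of the omitted pairs together. The result is a derivation from $v_0$ of cost at most $M(R+1)c\le c'$.

Consequently $u(t,\nu)=\operatorname{val}(\nu)\ge\gamma(c')$, and by (3)
$$\sum_yx(y)\big(\operatorname{val}(\nu_y)-u(t,\nu_y)\big)\le\gamma(c)-\gamma(c')\le\frac1{r+1}.$$
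All the differences in this sum are non-negative. So those that exceed $\eta$ have total $x$-weight at most $1/((r+1)\eta)=1-\delta$. For each remaining $y$ the strategy $t$ answers $\nu_y$, and thus $y\to t$.

(iv) *The cost.* Lemma 1 now gives a closed walk, and hence $s\vdash_Cs$ for some $s$, where
$$C=O\Big(c_j\Big(1+\frac{\log\log m}{\log c_{j+1}}\Big)\Big).$$
If $j=0$, then $c_0=1$ and $\log c_1=\frac12\log^{(r+2)}m$, so $C=O(f_r(m))$. If $j\ge1$, then $\log c_{j+1}=c_j^2/2$ and $c_1\le c_j\le c_r$, so
$$C=O\Big(\sqrt{\log\log m}+\frac{\log\log m}{\sqrt{\log^{(r+1)}m}}\Big)=O(f_r(m)).\qquad\Box$$

**Theorem 1.** *Fix $n\ge2$ and $\epsilon\in(0,1)$, and let $r:=\lfloor(n-1)/\epsilon\rfloor$. Every finite normalized $n$-player game in which players $1,\dots,n-1$ have at most $m$ strategies each has a strong $(br^{\,g}_\epsilon,\dots,br^{\,g}_\epsilon,br^{\,g}_0)$-model with $O(f_r(m))$ states. The implied constant depends only on $n$ and $\epsilon$.*

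**Proof.** Let $V:=T_1\times\dots\times T_{n-1}$. For $t\in V$ choose a best response $\rho(t)$ of player $n$, and put $\hat t:=(t,\rho(t))$. Define
$$u(s,t):=\frac1{n-1}\sum_{i<n}p_i(s_i,\hat t_{-i}).$$
Apply Lemma 4 with $\eta:=\epsilon/(n-1)$ and with $m^{n-1}$ in place of $m$. We obtain $S$ and distributions $\mu_s$ whose support sizes add up to some $L=O(f_r(m^{n-1}))=O(f_r(m))$.

The summands of $u$ can be maximized independently. So $\operatorname{val}(\mu_s)-u(s,\mu_s)$ is the average of the non-negative losses of players $1,\dots,n-1$. Hence for $s\in S$ and $i<n$ the strategy $s_i$ is an $\epsilon$-best response to the distribution of $\hat t_{-i}$, where $t$ is drawn from $\mu_s$.

Take as states the following joint strategies:
$$\Omega:=\{\hat s\mid s\in S\}\cup\{(s_i,\hat t_{-i})\mid i<n,\ s\in S,\ t\in\operatorname{supp}\mu_s\}.$$
There are at most $nL$ of them. In the state $\omega$ player $i$ chooses $\omega_i$, and $P_i(\omega):=\{\omega'\in\Omega\mid\omega_i'=\omega_i\}$. This is a knowledge model in which everybody knows his own strategy.

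Let $\omega\in\Omega$. If $i<n$, then $\omega_i=s_i$ for some $s\in S$, and $P_i(\omega)$ contains $(s_i,\hat t_{-i})$ for all $t\in\operatorname{supp}\mu_s$. So the above belief is held in $G_{P_i(\omega)}$. Similarly, $\omega_n=\rho(s)$ for some $s\in S$, and $\hat s\in P_n(\omega)$. Thus all players are rational in $\omega$. $\Box$

The beliefs used in this proof come from distributions on the sets $P_i(\omega)$ themselves. So the players are also rational in the customary Bayesian sense, up to $\epsilon$.

We now turn to the lower bound. In the game below each payoff level is responsible for one of the first $r$ scales in the proof of Lemma 4.

**Theorem 2.** *For every integer $r\ge1$ there is $\kappa>0$ such that for all sufficiently large $m$ the following holds. Some normalized $(r+1)$-valued symmetric two-player game with at most $m$ strategies per player has no weak $(\phi_1,\phi_2)$-model with fewer than $\kappa f_r(m)$ states. Here each $\phi_i$ may be $sd^{\,g}$, or $br^{\,g}_\epsilon$ for any $\epsilon\in[0,1)$ with $\epsilon\le1/r$.*

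**Proof.** For each integer $N\ge2$ we construct a game with no such model of at most $N/2$ states. We estimate its size at the end.

(i) *The strategies.* Put $k:=3N$ and
$$h_0:=N,\qquad h_i:=\lceil\log(rh_{i-1}^3)\rceil\ \text{ for }0<i<r,\qquad h_r:=1,\qquad b:=rh_{r-1}^3.$$
All $h_i$ are positive integers, $b\ge2$, and
$$rh_{i-1}^3\le b^{h_i}\quad\text{for }i\in[1..r].\tag{4}$$

Fix a set of $b^{k+1}$ colours. Let $V$ consist of all sequences $v=(v^0,\dots,v^k)$ of sets of colours such that
$$|v^0|=1,\qquad|v^j|\le b^j\ \text{ and }\ v^0\cap v^j=\emptyset\quad\text{for }j\in[1..k].$$
Informally, $v$ has a colour of its own and remembers other colours, with $v^j$ holding those of age $j$. We say that $v$ ***$h$-covers*** $t$ if $t^j\subseteq v^{j+h}$ whenever $0\le j\le k-h$.

We shall use the following extension property.

> **(E)** If $X_1,\dots,X_r\subseteq V$ and $|X_i|\le h_{i-1}^3$ for all $i$, then there is $v\in V$ that, for every $i$, $h_i$-covers all elements of $X_i$.

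To prove it, define for $j\in[1..k]$
$$v^j:=\bigcup_{i\in[1..r]:\ h_i\le j}\ \bigcup_{t\in X_i}t^{\,j-h_i}.$$
By (4), each $i$ contributes at most $h_{i-1}^3b^{j-h_i}\le b^j/r$ colours, so $|v^j|\le b^j$. Since $b+\dots+b^k<b^{k+1}$, some colour is left for $v^0$.

(ii) *The payoffs.* Let $\ell(v,t)$ be the largest $i\in[1..r]$ such that $v$ $h_i$-covers $t$, and let $\ell(v,t):=0$ if there is no such $i$. Put
$$\beta:=\frac1{r^2N},\qquad a_0:=0,\qquad a_i:=1-(r-i)\Big(\frac1r+\beta\Big)\quad\text{for }i\in[1..r].$$
Then $a_1=\frac1r-(r-1)\beta>0$, and $a_0<a_1<\dots<a_r=1$. Both players have the strategy set $V$, and a player who chooses $v$ against $t$ receives $a_{\ell(v,t)}$.

Suppose there is a weak $(\phi_1,\phi_2)$-model with at most $N/2$ states. Take $(S_1,S_2)$ from Lemma 3 and put $S:=S_1\cup S_2$, so that $1\le|S|\le N$. By monotonicity and symmetry, each $s\in S$ is undominated on $S$, or is an $\epsilon$-best response to an element of $\Delta S$ for some $\epsilon<1$ with $\epsilon\le1/r$. We find an element of $S$ with neither property.

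(iii) *A strategy that covers little.* We claim that for some $s\in S$ the sets
$$Y_i:=\{t\in S\mid\ell(s,t)=i\}$$
satisfy $|Y_i|<h_i^3$ for all $i\in[1..r]$.

Otherwise choose for each $s\in S$ an index $i\in[1..r]$ for which this fails. Give $s$ the weight $w(s):=h_i$, and draw edges from $s$ to all $t\in S$ with $\ell(s,t)=i$. By Lemma 2 there is a cycle $v_1\to\dots\to v_d\to v_1$ of total weight $L$, where $1\le L\le3N=k$. Each $v_j$ $w(v_j)$-covers its successor. Traversing the cycle backwards, we get
$$v_1^{\,0}\subseteq v_d^{\,w(v_d)}\subseteq v_{d-1}^{\,w(v_d)+w(v_{d-1})}\subseteq\dots\subseteq v_1^{\,L}.$$
This contradicts $v_1\in V$ and proves the claim.

Fix such an $s$. Since $h_r=1$, the set $Y_r$ is empty. Also $|Y_0|\le N<h_0^3$.

(iv) *This strategy is not rational.* Apply (E) with $X_i:=Y_{i-1}$. The resulting $v$ satisfies $\ell(v,t)>\ell(s,t)$ for all $t\in S$, so it strictly dominates $s$ on $S$. If $r=1$, it gains 1 against every element of $S$. In that case $s$ is not an $\epsilon$-best response to any element of $\Delta S$ with $\epsilon<1$.

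Now let $r\ge2$ and $\mu\in\Delta S$. If $Y_0\ne\emptyset$, choose $t^*\in Y_0$ of largest $\mu$-probability and add it to $X_2$ before applying (E). This is allowed because $|Y_1|<h_1^3$. Against each element of $S\setminus Y_0$, the resulting $v$ gains at least $\frac1r+\beta$ over $s$. If $Y_0\neq\emptyset$, its contribution to the expected gain is at least
$$a_1\mu(Y_0)+(a_2-a_1)\mu(t^*)\ge\Big(a_1+\frac1{rN}\Big)\mu(Y_0)=\Big(\frac1r+\beta\Big)\mu(Y_0).$$
So $v$ gains more than $1/r$ against $\mu$. As $\mu$ was arbitrary, we have contradicted the conclusion of (ii).

(v) *The size of the game.* For fixed $r$ and large $N$, induction gives $h_i=O(\log^{(i)}N)$ for $0\le i<r$, where $\log^{(0)}N=N$. Hence $\log b=O(\log^{(r)}N)$. Since $|V|\le2^{(k+1)b^{k+1}}$, there is a constant $A\ge1$, depending only on $r$, such that for large $N$
$$\log\log|V|\le AN\log^{(r)}N.$$

For large $m$ take $N:=\lfloor f_r(m)/A\rfloor$. Then $N\le\log\log m$, so $\log^{(r)}N\le\log^{(r+2)}m$, and therefore $|V|\le m$. The theorem follows with $\kappa:=1/(4A)$. $\Box$

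## 5 … and what follows from them

We first combine the two bounds for approximate best responses.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $n\ge2$. Let $\sigma(m)$ be the maximum of $st(H,br^{\,g}_\epsilon)$ over the normalized $n$-player games with at most $m$ strategies per player. There are $\kappa,K>0$ such that for all large $m$*
$$\kappa f_{\lfloor1/\epsilon\rfloor}(m)\le\sigma(m)\le Kf_{\lfloor(n-1)/\epsilon\rfloor}(m).$$
*In particular, for two players*
$$\sigma(m)=\Theta\left(\frac{\log\log m}{\log^{(\lfloor1/\epsilon\rfloor+2)}m}\right).$$
*The same bounds hold if $st$ is defined by means of weak models or of strong models.*

**Proof.** The upper bound follows from Theorem 1, since $br^{\,g}_0$ implies $br^{\,g}_\epsilon$. For the lower bound use Theorem 2 with $r=\lfloor1/\epsilon\rfloor$, and add $n-2$ players who have a single strategy and payoff 0. $\Box$

Theorems 1 and 2 also cover two players with different tolerances $\epsilon_1,\epsilon_2\in[0,1)$, not both zero. The order of growth is then given by the same formula with $\epsilon=\max(\epsilon_1,\epsilon_2)$. So a positive tolerance on the part of *one* player already brings the $m$ states of Note 1 down to $o(\log\log m)$.

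The corresponding result for strict dominance involves no approximation.

**Theorem 4.** *Fix integers $q\ge2$ and $n\ge2$. Let $\tau(m)$ be the maximum of $st(H,sd^{\,g})$ over the $q$-valued $n$-player games with at most $m$ strategies per player. There are $\kappa,K>0$ such that for all large $m$*
$$\kappa f_{q-1}(m)\le\tau(m)\le Kf_{(n-1)(q-1)}(m).$$
*In particular, for two players*
$$\tau(m)=\Theta\left(\frac{\log\log m}{\log^{(q+1)}m}\right).$$
*The same bounds hold if $st$ is defined by means of weak models or of strong models.*

**Proof.** The lower bound follows as before, from Theorem 2 with $r=q-1$.

The property $sd^{\,g}$ depends only on the order of each player's payoffs. So for the upper bound we may assume that all payoffs lie in $\{0,\frac1{q-1},\dots,1\}$. A strictly dominated strategy then loses at least $1/(q-1)$ against every belief held in the restriction concerned. Thus $br^{\,g}_\epsilon$ implies $sd^{\,g}$ whenever $\epsilon<1/(q-1)$. Choose such an $\epsilon$ so close to $1/(q-1)$ that $\lfloor(n-1)/\epsilon\rfloor=(n-1)(q-1)$, and apply Theorem 1. $\Box$

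By Note 1, the upper bound of Theorem 4 fails for $msd^{\,g}$, already for 2-valued games. So dominance by pure strategies and dominance by mixed strategies, which Apt's characterization treats alike, need state spaces of very different sizes.

Finally, the upper bounds depend on two freedoms: we may choose which strategies are played, and the beliefs need not come from a common prior. Neither can be given up. The second part of the following note is the argument of Feder, Nazerzadeh and Saberi [2007], restated for models.

**Note 2.** *For all large $m$ there are normalized 2-valued two-player games with $m$ strategies per player of the following kinds.*

1. *Every strategy is a best response to a pure strategy. Yet for $\phi=sd^{\,g}$, and for $\phi=br^{\,g}_\epsilon$ with $\epsilon<1$, a certain strategy is played under true common belief of $\mathbf{RAT}(\phi)$ only in models with at least $m$ states.*
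2. *Let $\epsilon<1/2$. Consider a finite knowledge model with a common prior of full support, in which each player knows his own strategy and always chooses an $\epsilon$-best response to his posterior. Then the model has more than $\lfloor\frac12\log m\rfloor$ states.*

**Proof.** For the first game let $T_1=T_2=[0..m-1]$. Let $p_1(s,t)=1$ if $s\in\{0,t\}$ and $p_2(s,t)=1$ if $t\in\{0,s+1\}$, all other payoffs being 0. Every strategy earns 1 against some strategy of the opponent. In a self-supporting restriction, $0\ne s\in S_1$ forces $s\in S_2$, which forces $s-1\in S_1$. So by Lemma 3 the strategy $m-1$ of player 1 requires $m$ states.

For the second game let $k:=\lfloor\frac12\log m\rfloor$. Choose the values of $p_1$ independently and uniformly from $\{0,1\}$, and put $p_2:=1-p_1$. For large $m$ we have $2m^k(1-2^{-k})^m<1$. So for some choice each player has, against any $k$ strategies of the opponent, a single strategy that earns 1 against all of them. In a model with at most $k$ states, both players then have an expected payoff of at least $1-\epsilon$ under the prior. These expectations add up to 1, so $\epsilon\ge1/2$. $\Box$
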